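\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Differentially Private Covering at an Additive Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner has a public list of sites, each with an opening cost, and every person can use only some of them. The planner must tell everyone where to go, pays for the sites that get used, and must not reveal who needs service. This is private weighted set cover, introduced by Gupta, Ligett, McSherry, Roth and Talwar. For $n$ elements and $m$ sets, their efficient algorithm multiplies the greedy factor $\ln n$ by roughly $\ln m\ln(1/\delta)/\eps$, and it is only $(\eps,\delta)$-private. \emph{Must the loss due to privacy multiply the loss due to computation, and must it grow with the instance?}

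\medskip
We show that the answer to both questions is no. Suppose each element lies in at most $f$ sets, and each set contains at most $\Delta$ of the elements to be covered. For $\eps\le1$ we give a polynomial-time, purely $\eps$-differentially private algorithm with expected approximation ratio
\[
\min\{f,\ \ln\Delta\}+O\!\left(\frac{\ln f}{\eps}\right)
\]
for arbitrary costs. The first term is the classical non-private ratio, with leading constant one. The second is necessary, up to its constant, even for inefficient algorithms. The bound also improves the best previous one for unit costs, $O(\ln n+\ln m/\eps)$. For weighted vertex cover we obtain the ratio $2+3/\eps$ in place of $16+16/\eps$.
\end{abstract}

\section{Introduction}

Here are two planning tasks:
\begin{itemize}
\item Stock a medicine at a cheap collection of pharmacies, so that each patient finds it at one of the few pharmacies near her home.
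\item Install monitors on a cheap collection of machines, so that each confidential connection has a monitor at one of its ends.
\end{itemize}
The first is weighted set cover and the second is weighted vertex cover. In both, the constraints are the sensitive data. Gupta et al.~\cite{GLM} observed that a useful cover cannot be published privately, and proposed publishing an ordering of all the sets. Each element then uses the first set that contains it, and only the sets that are used are paid for.

In the examples, a person can use only a handful of sets, however large the system is. Yet the known guarantees for private set cover deteriorate with the total number of sets. With costs, they also multiply the losses due to privacy and to computation. \emph{Can we keep the non-private approximation ratio, and add only a term that depends on how many options one person has?}

\subsection{Our Results}

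We answer this question affirmatively, and improve the efficient algorithms for all four covering problems in the main table of~\cite{GLM}; see Table~\ref{tab}. Below, $R$ is the private set of elements, $f$ bounds the number of sets containing any one element, and $\Delta=\max_S|S\cap R|$. Thus one may take $f\le m$, and $\Delta\le|R|\le n$.

\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, is an efficient $\eps$-differentially private algorithm for weighted set cover with expected ratio $\min\{f,\ln\Delta\}+O(\ln f/\eps)$, measured against the fractional optimum. For example, weighted vertex cover in hypergraphs of rank $f$ gets ratio $f+O(\ln f/\eps)$. Dominating a private set of vertices in a public vertex-weighted graph of maximum degree $D\ge2$ gets ratio $O(\ln D/\eps)$.

\item Both terms are needed. Privacy alone forces a ratio of $\Omega(\ln f/\eps)$, and the coefficient of the first term cannot be lowered unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Section~\ref{sec:lb}).

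\item A variant has ratio $O(\ln\Delta+\ln(2m/\beta)/\eps)$ with probability $1-\beta$ (Theorem~\ref{thm:whp}). A guarantee of this kind was previously known only for unit costs~\cite{GKK}.

\item For weighted vertex cover, a short direct argument gives the ratio $2+3/\eps$ (Section~\ref{sec:vc}). This tends to the non-private factor $2$ as $\eps$ grows, and it improves even the earlier unweighted bound.
\end{itemize}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|r|c|c|c|}
\hline
& Non-private & Earlier efficient private algorithms & This paper\\ \hline
Vertex Cover & $2$ & $2+16/\eps$ \cite{GLM} & $2+3/\eps$\\ \hline
Wtd.\ Vertex Cover & $2$ & $16+16/\eps$ \cite{GLM} & $2+3/\eps$\\ \hline
Set Cover & $\min\{f,1+\ln\Delta\}$ & $O(\ln|R|+\frac{\ln m}{\eps})$ \cite{GKK} & $\min\{f,\ln\Delta\}+O(\frac{\ln f}{\eps})$\\ \hline
Wtd.\ Set Cover & $\min\{f,1+\ln\Delta\}$ & $O\big(\frac{\ln n\,(\ln m+\ln\ln n)\ln(1/\delta)}{\eps}\big)^\dagger$ \cite{GLM} & $\min\{f,\ln\Delta\}+O(\frac{\ln f}{\eps})$\\ \hline
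\end{tabular}
\caption{\label{tab}Approximation ratios. The non-private ones are from~\cite{Chv,Hoc}. The entry marked $\dagger$ is $(\eps,\delta)$-private; the other private entries have $\delta=0$.}
\end{table}

\subsection{Related Work}

Besides the algorithms in Table~\ref{tab}, Gupta et al.~\cite{GLM} showed that, as a function of $m$, the best ratio for inefficient algorithms is $\Theta(\ln m/\eps)$. For unit costs, Dhulipala and Li~\cite{DL} gave an efficient purely private algorithm with ratio $O(f\,\mathrm{polylog}(n)/\eps)$. The closest earlier work is that of Ghazi, Kamath, Kumar, Manurangsi and Sealfon~\cite{GKK}, who obtained ratio $O(\ln|R|+\ln(m/\beta)/\eps)$ with probability $1-\beta$, again for unit costs.

Kamath, Kumar and Manurangsi~\cite{KKM} recently obtained ratio $1+O(\ln(f+1/\eps)/\eps)$ for unit costs. Their running time is $(f+1/\eps)^{O(k)}$ times a polynomial, where $k$ is the solution size, so their algorithm is not subject to the computational term in our bound. A different line of work publishes explicit integral or fractional solutions that may leave some elements uncovered~\cite{HRRU,LNV,ENNV}.

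We borrow several ideas. Ghazi et al.\ showed that a pass of noisy threshold tests is private in one direction, in the sense of~\cite{KDH}, and that subsampling makes it private in both. They combined such passes with a threshold version of the greedy algorithm. Our sweep is a variant of their pass, and Lemma~\ref{lem:one} is their argument adapted to unequal sampling rates. Choosing sets at a rate proportional to degree over cost goes back to Pitt~\cite{Pit}. Padding the degrees and stopping the process early to make it private is due to~\cite{GLM}. Our accounting is dual fitting~\cite{Chv}, and Lemma~\ref{lem:progress} is in the spirit of the principle that privacy implies generalization~\cite{DFH}. The new ingredients are described at the start of Section~\ref{sec:sc}.

\section{Definitions}

The public input is a universe $U$ of $n$ elements, a family $\mathcal S$ of $m$ sets covering $U$, and costs $c(S)>0$. The integer $f\ge2$ is an upper bound on the number of sets containing any one element. The private input is $R\subseteq U$. The output is an ordering of $\mathcal S$, and its $\cost$ is the total cost of the sets that are the first to contain some element of $R$.

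We write $\OPT$ for the cost of a cheapest cover of $R$, and
\[
\LP=\min\Big\{\sum_S c(S)z_S:\ z\ge0,\ \sum_{S\ni e}z_S\ge1\text{ for all }e\in R\Big\}\le\OPT .
\]
In vertex cover the elements are all pairs of vertices, $R$ is the edge set, and each vertex stands for the set of pairs containing it.

\begin{definition}[\cite{DMNS}]
An algorithm $M$ is $\eps$-differentially private if $\Pr[M(R)\in\mathcal O]\le \exp(\eps)\Pr[M(R')\in\mathcal O]$ for every event $\mathcal O$ and all $R,R'$ that differ by adding or removing one element.
\end{definition}

Our algorithms build the ordering by \emph{listing} sets one at a time. An element of $R$ is \emph{uncovered} while no listed set contains it. The \emph{degree} $d(S)$ is the current number of uncovered elements of $S$. So degrees never increase, and a set is paid for exactly when its degree is positive just before it is listed. Running times count operations on real numbers and samples from elementary distributions.

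Apart from Chernoff bounds, we use two standard facts. First, adding Laplace noise $\mathrm{Lap}(1/\eps)$ to a function of sensitivity one is $\eps$-differentially private~\cite{DMNS}. The second is Harris's inequality.

\begin{lemma}[\cite{Har}]\label{lem:harris}
Let $g$ and $L$ be bounded functions of finitely many independent real random variables. If $g$ is nonincreasing and $L$ is nondecreasing in each variable, then $\E[gL]\le\E[g]\,\E[L]$.
\end{lemma}

\section{Vertex Cover}\label{sec:vc}

We begin with graphs, where the accounting is easiest to see. We run the padded process of~\cite{GLM} in continuous time, and give each vertex a deadline proportional to its cost. The deadlines remove the need for weight classes. In this section $\eps>0$ is arbitrary.

\begin{algorithm}[H]
\caption{Weighted Vertex Cover}\label{alg:vc}
\begin{algorithmic}[1]
\STATE \textbf{let} $a\gets1/(\exp(\eps)-1)$, and let time run from $0$.
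\STATE Each unlisted vertex $v$ has a clock that rings at rate $\lambda_v=(d(v)+a)/c(v)$.
\STATE \textbf{list} $v$ when its clock rings or at its deadline $\eps c(v)/2$, whichever comes first. Break ties in a fixed order.
\end{algorithmic}
\end{algorithm}

The rates change only when a vertex is listed, so the process can be simulated in polynomial time with exponential random variables. Let $\tau_v$ be the time at which $v$ is listed. The edge $e=\{u,v\}$ is covered at time $y_e=\min\{\tau_u,\tau_v\}$.

\begin{theorem}[Privacy]
Algorithm~\ref{alg:vc} is $\eps$-differentially private.
\end{theorem}
\begin{proof}
We show that even $\tau$ can be released. In each coordinate take as base measure Lebesgue measure plus a unit atom at the deadline. The density of $\tau$ is then
\[
\prod_{v:\ \tau_v<\eps c(v)/2}\lambda_v(\tau_v^-)\ \times\ \exp\Big(-\sum_v\int_0^{\tau_v}\lambda_v(t)\,dt\Big).
\]
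Fix $\tau$ and add an edge $e=\{u,v\}$. This raises $\lambda_u$ by $1/c(u)$ and $\lambda_v$ by $1/c(v)$ until time $y_e$, and changes nothing else. Outside a null set, at most one factor of the product changes, and it is multiplied by a number in $[1,1+1/a]=[1,\exp(\eps)]$. The exponential is multiplied by $\exp(-y_e/c(u)-y_e/c(v))$, which lies in $[\exp(-\eps),1]$ because of the deadlines. So the ratio of the densities lies in $[\exp(-\eps),\exp(\eps)]$.
\end{proof}

\begin{theorem}[Utility]
The expected cost of Algorithm~\ref{alg:vc} is at most $(2+3/\eps)\OPT$.
\end{theorem}
\begin{proof}
Let $J_v=\sum_{e\ni v}y_e$, which equals the integral of $d(v)$ over time. The probability that $v$ is listed by its clock is $\E\int_0^{\tau_v}\lambda_v\,dt\ge\E[J_v]/c(v)$, so $\E[J_v]\le c(v)$. Summing over an optimal cover $C$ gives $\E\sum_ey_e\le\OPT$.

The vertices of $C$ cost at most $\OPT$. Take $u\notin C$. The expected payment for $u$ caused by its clock is
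\[
\E\int_0^{\tau_u}(d(u)+a)\,\mathbf 1[d(u)\ge1]\,dt\le(1+a)\E[J_u].
\]
If $u$ is paid for at its deadline, then some edge at $u$ has $y_e=\eps c(u)/2$, so $c(u)\le2J_u/\eps$. Every edge has at most one endpoint outside $C$, and hence $\sum_{u\notin C}J_u\le\sum_ey_e$. The expected cost is therefore at most $(2+a+2/\eps)\OPT$, and $a\le1/\eps$.
\end{proof}

\section{Set Cover}\label{sec:sc}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ there is an $\eps$-differentially private algorithm for weighted set cover with
\[
\E[\cost]\le\Big(\min\{f,\ln\Delta\}+O\Big(\frac{\ln f}{\eps}\Big)\Big)\cdot\LP
\]
for every nonempty $R$, where $\Delta=\max_S|S\cap R|$ and the hidden constant is absolute. Its running time is polynomial in $m$, $f$, $|R|$ and $\log n$, and does not depend on the costs.
\end{theorem}

The algorithm raises a price $t$. A set $S$ pays for itself at this price if its degree is at least its \emph{quota} $x=c(S)/t$. We look for such sets by testing random samples of the uncovered elements. There are three new ingredients.

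First, at a given price, sets of different costs need different accuracies. We sample for $S$ at a rate proportional to $\eps/\sqrt x$, and couple the samples through one random label per element. The privacy loss of an element is then governed by its cheapest set alone.

Second, a union bound over the sets would cost $\ln m$. We show instead that, in expectation, one pass halves the excess degree of each set, whatever the other sets do. A correlation inequality controls the mistaken choices, also one set at a time.

Third, to reach the ratio $f$ we run a slowed version of the clocks of Section~\ref{sec:vc} alongside the tests. The clocks and the tests each give a bound on the total price paid by the elements of a set. We arrange that the two bounds apply on complementary events, so that we pay their maximum and not their sum. This is what keeps the leading constant equal to one.

\subsection{The Algorithm}

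We make no attempt to optimize constants. Put
\[
\Lambda=\frac{\ln f}{\eps},\qquad K=5000,\qquad X=f^4,\qquad q=2^{1/(2f)} .
\]
We will often use
\begin{equation}\label{eq:q}
\Lambda\ge\ln2,\qquad q^f=\sqrt2,\qquad q\le\min\Big\{1+\frac1{2f},\,1.2\Big\},\qquad\frac q{q-1}\le4f,\qquad\sum_{i\ge0}2^{-i/4}\le6.3 .
\end{equation}
Round $j\in\mathbb Z$ has price $t_j=q^j$ and width $w_j=t_{j+1}-t_j$. In this round the quota of $S$ is $x_j(S)=c(S)/t_j$, and $S$ is \emph{active} if it is unlisted and $1<x_j(S)\le nX$.

A pass of tests is called a \emph{sweep}. It has a parameter $b$, which is $1/f$ for a \emph{fine} sweep and $1$ for a \emph{coarse} one. For quota $x\ge1$, the sampling rate and the threshold are
\[
p_b(x)=\frac{b\eps}{32\sqrt x},\qquad\theta_b(x)=\Big(1+\frac b2\Big)p_b(x)\,x+\frac2b\ln(f^3x).
\]
The threshold corresponds to the degree
\begin{equation}\label{eq:D}
D_b(x)=\frac{\theta_b(x)}{p_b(x)}=\Big(1+\frac b2\Big)x+\frac{64\sqrt x\,\ln(f^3x)}{b^2\eps}.
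\end{equation}
On $x\ge1$ the function $D_b(x)$ is increasing, and $D_b(x)/x$ is decreasing because $\ln(f^3)>2$.

\begin{algorithm}[H]
\caption{$\textsc{Sweep}(b)$ in round $j$}
\begin{algorithmic}[1]
\STATE \textbf{draw} a fresh independent uniform label $u_e\in[0,1]$ for each uncovered element $e$.
\FOR{each active set $S$, in a fixed order}
\STATE \textbf{let} $x\gets x_j(S)$, and let $N$ count the currently uncovered $e\in S$ with $u_e\le p_b(x)$.
\STATE \textbf{list} $S$ with probability $\min\{1,2^{N-\theta_b(x)}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the clocks, we replace the padded degree by $\varphi(d)=\frac4\eps\ln\big(1+\exp(\eps d/4)/f\big)$. Since $z/(1+z)\le\ln(1+z)$ for $z\ge0$, we have $0\le\varphi'\le\min\{1,\eps\varphi/4\}$. Also $\varphi(0)\le4/(\eps f)$. Hence, for $d\ge0$,
\begin{equation}\label{eq:phi}
d-4\Lambda\le\varphi(d)\le d+\frac4{\eps f},\qquad
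\varphi(d)\le\varphi(d+1)\le\min\{\varphi(d)+1,\ \exp(\eps/4)\varphi(d)\}.
\end{equation}

\begin{algorithm}[H]
\caption{Weighted Set Cover}\label{alg:sc}
\begin{algorithmic}[1]
\STATE \textbf{draw} $Z\sim\mathrm{Lap}(4/\eps)$. \textbf{let} $\rho\gets0$ if $\Delta+Z\le\exp(f)$, and $\rho\gets1/(K\Lambda)$ otherwise.
\FOR{$j\in\mathbb Z$, in increasing order}
\STATE \emph{Deadline step:} \textbf{list} each unlisted $S$ with $x_j(S)\le1$, in a fixed order.
\STATE \emph{Clock step:} for each active $S$ with $x_j(S)>X$, in a fixed order, \textbf{list} $S$ with probability $1-\exp(-h)$, where $h=\rho\,w_j\,\varphi(d(S))/c(S)$.
\STATE \textbf{run} $\textsc{Sweep}(1/f)$.
\STATE \textbf{if} $f$ divides $j$, \textbf{run} $\textsc{Sweep}(1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each set is active in $O(f\log(nf))$ rounds and has one deadline. Nothing happens in the other rounds, and they are skipped. This gives the running time in Theorem~\ref{thm:main}.

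The \emph{history} of a run consists of $\rho$ and all decisions so far to list or not list a set. It does not include the labels.

\subsection{Analysis of One Sweep}

Fix the history at the start of a sweep. The \emph{outcome} $\sigma$ of the sweep is its sequence of decisions, and $P(\sigma\mid u)$ is the probability of $\sigma$ given the labels. For an uncovered element $e$, let $P_0(\sigma\mid u)$ be the same probability with $e$ deleted from $R$; it does not depend on $u_e$. Let $p(e)\le1/32$ be the largest sampling rate of an active set containing $e$, or $0$ if there is no such set.

\begin{lemma}\label{lem:one}
For all $\sigma$ and $u$:
\begin{enumerate}
\item[(i)] $P(\sigma\mid u)\le2P_0(\sigma\mid u)$;
\item[(ii)] $P(\sigma\mid u)\le P_0(\sigma\mid u)$ if $\sigma$ lists no set containing $e$;
\item[(iii)] $(1-p(e))P_0(\sigma\mid u)\le\int_0^1P(\sigma\mid u)\,du_e\le(1+p(e))P_0(\sigma\mid u)$.
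\end{enumerate}
\end{lemma}
\begin{proof}
Both probabilities are products with one factor per active set. The presence of $e$ raises each count $N$ by zero or one, and by zero once $e$ is covered. So the factors of the sets that $\sigma$ does not list can only decrease. Among the listed sets, only the first one containing $e$ is affected, and its factor at most doubles. This proves (i) and (ii). If $u_e>p(e)$, the two products are equal. Together with (i), this gives (iii).
\end{proof}

The next lemma turns progress on the sample into progress on the whole input.

\begin{lemma}\label{lem:progress}
Let $S$ be any set with quota $x>1$, and let $d$ and $d'$ be its degrees before and after the sweep. Then $\E[d']\le(d+D_b(x))/2$.
\end{lemma}
\begin{proof}
If $S$ is not active, then $d=0$ or $d\le n<x$, so $d'\le d\le D_b(x)$. Suppose $S$ is active, and write $p=p_b(x)$ and $\theta=\theta_b(x)$. Let $A$ be the set of its $d$ uncovered elements. For $e\in A$, let $C_e$ be the event that the sweep lists a set containing $e$, and let $P_0(C_e)$ be its probability with $e$ deleted.

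Lemma~\ref{lem:one}(ii), applied to the complement of $C_e$, gives $P_0(C_e)\le\Pr[C_e]$. By Lemma~\ref{lem:one}(i),
\[
\Pr[C_e\text{ and }u_e\le p]\le2p\,P_0(C_e)\le2p\Pr[C_e].
\]
At most $\theta$ elements $e\in A$ with $u_e\le p$ stay uncovered, because $S$ is certainly listed if its count is at least $\theta$. Taking expectations,
\[
pd-\theta\le\sum_{e\in A}\Pr[C_e\text{ and }u_e\le p]\le2p\,(d-\E[d']).
\]
Dividing by $2p$ and rearranging proves the lemma.
\end{proof}

By the time a set is tested, earlier decisions have biased the labels of its elements. The bias works in our favor.

\begin{lemma}\label{lem:mistake}
Condition on the history up to the turn of an active set $S$ in a sweep. If $S$ has quota $x$ and its degree is now at most $x$, then it is listed in this turn with probability at most $1/(f^3x)$.
\end{lemma}
\begin{proof}
Let $B$ be the set of elements of $S$ that are still uncovered; the history determines it. Let $L(u)$ be the probability, given the labels, of the decisions made so far in this sweep. The sets that were listed contain no element of $B$, so their factors in $L$ do not depend on the labels of $B$. The other factors are nondecreasing in every label.

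The probability $g(u)$ of listing $S$ depends only on the labels of $B$, and is nonincreasing in them. Apply Lemma~\ref{lem:harris} with the labels outside $B$ fixed, and then average over those labels. This bounds the conditional probability $\E[gL]/\E[L]$ by $\E[g]$.

In $\E[g]$ the count $N$ is binomial with parameters $|B|\le x$ and $p=p_b(x)$. Put $\lambda=b/2<\ln2$. Then $\min\{1,2^z\}\le\exp(\lambda z)$ for all real $z$, and $\exp(\lambda)-1\le\lambda(1+\lambda)$. Therefore
\[
\E[g]\le\exp\big(\lambda(1+\lambda)px-\lambda\theta_b(x)\big)=\frac1{f^3x}.\qedhere
\]
\end{proof}

\subsection{Privacy Analysis}

\begin{theorem}[Privacy]\label{thm:priv}
Algorithm~\ref{alg:sc} is $\eps$-differentially private.
\end{theorem}
\begin{proof}
Fix a complete history, and consider the ratio of its probabilities on the inputs $R\cup\{e\}$ and $R$. The history determines which sets are active at each step, and every sweep has fresh labels. So the ratio is a product with one factor for the choice of $\rho$, one for each sweep, and one for each decision in a clock step. Since $\Delta$ has sensitivity one, the first factor is within $\exp(\pm\eps/4)$. All factors after a set containing $e$ has been listed equal one.

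\emph{Sweeps.} Let $c_e$ be the cost of the cheapest set containing $e$. Because of the deadline step, $e$ can be uncovered at the start of a sweep of round $j$ only if $c_e/t_j>1$. In such a sweep $p(e)\le p_b(c_e/t_j)$. Starting from the last such round and going backwards, group the rounds into blocks $i=0,1,\dots$ of $f$ rounds each. In block $i$ we have $c_e/t_j\ge2^{i/2}$, and the parameters $b$ of its sweeps sum to $2$. Hence, summing over all these sweeps,
\[
\sum p(e)\le\frac{2\eps}{32}\sum_{i\ge0}2^{-i/4}<0.4\,\eps .
\]
Each $p(e)$ is at most $1/32$, so $-\ln(1-p(e))\le\frac{32}{31}p(e)$. By Lemma~\ref{lem:one}(iii), the sweeps together contribute a factor within $\exp(\pm\eps/2)$.

\emph{Clock steps.} At most one decision to list a set is affected by $e$. By \eqref{eq:phi} and the concavity of $1-\exp(-h)$, its factor lies in $[1,\exp(\eps/4)]$. A decision not to list $S\ni e$ in round $j$ has a factor in $[\exp(-\rho w_j/c(S)),1]$. The widths of the rounds with $x_j(S)>X$ sum to at most $q\,c(S)/X$, and at most $f$ sets contain $e$. Since $\rho fq/X\le\rho\le\eps/4$, these factors have product in $[\exp(-\eps/4),1]$. So the clock steps contribute a factor within $\exp(\pm\eps/4)$.

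The three contributions multiply to a factor within $\exp(\pm\eps)$.
\end{proof}

\subsection{Utility Analysis}

We condition on $Z$, and hence on $\rho$, until the final step of the analysis. For $e\in R$, let $y_e$ be the price of the round in which $e$ is covered. The \emph{load} of a set is $J_S=\sum_{e\in S\cap R}y_e$. An optimal fractional cover $z$ satisfies
\begin{equation}\label{eq:dual}
\sum_{e\in R}y_e\le\sum_Sz_SJ_S .
\end{equation}
It therefore suffices to compare the cost with $\sum_ey_e$, and each expected load with the cost of its set.

\begin{lemma}\label{lem:cost}
$\displaystyle\E[\cost]\le\Big(1+\frac8f+\rho q\Big(f+\frac4\eps\Big)\Big)\,\E\sum_{e\in R}y_e$.
\end{lemma}
\begin{proof}
We consider the sets listed with degree $d\ge1$, in three groups.

A set listed in round $j$ at its deadline, or by a sweep with $d>x_j(S)$, has $c(S)\le d\,t_j$. The elements it newly covers pay for it, so these sets cost at most $\sum_ey_e$ in total.

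Next consider a turn of $S$ in a sweep with $1\le d\le x_j(S)$. By Lemma~\ref{lem:mistake}, its conditional expected cost is at most $t_j/f^3$. Charge this to one uncovered element of $S$. An element $e$ is charged at most $2f$ times per round, and only in rounds with $t_j\le y_e$. The prices of those rounds sum to $y_eq/(q-1)\le4fy_e$. So $e$ is charged at most $8y_e/f$.

Finally, by \eqref{eq:phi}, a turn of $S$ in a clock step with $d\ge1$ has conditional expected cost at most
\[
c(S)h=\rho w_j\varphi(d)\le\rho w_j\Big(1+\frac4{\eps f}\Big)d .
\]
Divide this equally among the $d$ uncovered elements. An element $e$ is charged at most $f$ times per round, and the widths of the rounds with $t_j\le y_e$ sum to $qy_e$. So $e$ is charged at most $\rho q(f+4/\eps)y_e$.
\end{proof}

Now fix a set $S$. Write $c=c(S)$ and $x_j=x_j(S)$, and let $d_j$ be its degree at the end of round $j$. An element covered in round $i$ is counted in $d_j$ for all $j<i$, and $\sum_{j<i}w_j=t_i$. Hence $J_S=\sum_jw_jd_j$. Let $k$ be the last round with $x_k>X$, and split the load into an early and a late part:
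\[
J_S=H+T,\qquad H=\sum_{j\le k}w_jd_j,\qquad T=\sum_{j>k}w_jd_j .
\]
Let $s=t_{k+1}=\sum_{j\le k}w_j$, so that $s\le1.2\,c/X$. Let $\alpha$ be the probability that $S$ is listed by the end of round $k$.

\begin{lemma}[Late load]\label{lem:late}
$\E[T]\le\frac3f\E[H]+(1-\alpha)K\Lambda c$.
\end{lemma}
\begin{proof}
Condition on the history through round $k$. If $S$ has been listed, then $T=0$. So it suffices to bound the conditional expectation of $T$ by $3H/f+K\Lambda c$. Note that $sd_k\le H$, because degrees never increase.

The fine sweeps quickly remove the dependence on $d_k$. For $1\le x\le X$, equation \eqref{eq:D} gives $D_{1/f}(x)\le(1.25+448\Lambda)X\le450\Lambda X$. Also $d_j=0$ once $x_j\le1$. By Lemma~\ref{lem:progress},
\[
\E[d_{k+i}]\le2^{-i}d_k+450\Lambda X\qquad(i\ge1).
\]
Let $j_0$ be the first multiple of $f$ that is at least $k+f$. Then $t_{j_0}\le2s$, and $w_j\le s/f$ for $j<j_0$. Put $Q=H/f+1080\Lambda c$. Using $2^{1-f}\le1/f$ for the second bound, we get
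\begin{equation}\label{eq:start}
\sum_{k<j<j_0}w_j\E[d_j]\le Q\qquad\text{and}\qquad t_{j_0}\E[d_{j_0}]\le Q .
\end{equation}

From here on we use the coarse sweeps. Let $j_i=j_0+if$ and $r_i=t_{j_i}\E[d_{j_i}]$. If $x_{j_i}\le1$, then $r_i=0$. For the other $i\ge1$ we have $1<x_{j_i}\le X$, and Lemma~\ref{lem:progress} gives
\[
r_i\le\frac{r_{i-1}}{\sqrt2}+\frac{t_{j_i}D_1(x_{j_i})}2\le\frac{r_{i-1}}{\sqrt2}+\frac c2\Big(\frac32+\frac{448\Lambda}{\sqrt{x_{j_i}}}\Big).
\]
These quotas form a geometric progression with ratio $\sqrt2$. There are at most $\lceil8\log_2f\rceil\le13\Lambda$ of them, and their inverse square roots sum to at most $6.3$. Summing the recurrence gives
\[
\Big(1-\frac1{\sqrt2}\Big)\sum_{i\ge0}r_i\le r_0+1425\Lambda c .
\]
The rounds $j_i\le j<j_{i+1}$ contribute at most $(\sqrt2-1)r_i$ to $\E[T]$. With \eqref{eq:start}, we conclude that
\[
\E[T]\le Q+\sqrt2\,(Q+1425\Lambda c)\le\frac{3H}f+5000\Lambda c.\qedhere
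\]
\end{proof}

We bound the early load in two ways. The first uses the fine sweeps.

\begin{lemma}[Early load, by sweeps]\label{lem:greedy}
$\E[H]\le\big((1+1/f)^3(1+\ln\Delta)+O(\Lambda)\big)c$.
\end{lemma}
\begin{proof}
For $j\le k$, Lemma~\ref{lem:progress} gives $\E[d_j]\le(\E[d_{j-1}]+D_{1/f}(x_j))/2$. Degrees are bounded, and $D_{1/f}(x_{j-i})\le q^iD_{1/f}(x_j)$. Unrolling the recurrence therefore gives
\[
\E[d_j]\le D_{1/f}(x_j)\sum_{i\ge0}\frac{q^i}{2^{i+1}}=\frac{D_{1/f}(x_j)}{2-q}\le\Big(1+\frac1f\Big)D_{1/f}(x_j).
\]
Since also $d_j\le\Delta$, equation \eqref{eq:D} yields
\begin{equation}\label{eq:deg}
\E[d_j]\le\Big(1+\frac1f\Big)^2\min\{\Delta,x_j\}+\frac{96f^2\sqrt{x_j}\,\ln(f^3x_j)}\eps .
\end{equation}
For $t\in[t_j,t_{j+1}]$ we have $x_j\le qc/t$. As $s\le c$,
\[
\sum_{j\le k}w_j\min\{\Delta,x_j\}\le q\int_0^c\min\{\Delta,c/t\}\,dt=qc\,(1+\ln\Delta).
\]
For the last term of \eqref{eq:deg}, group the rounds $j\le k$ backwards into blocks $i=0,1,\dots$ of $f$ rounds each. In block $i$ we have $2^{i/2}f^4<x_j\le2^{(i+1)/2}f^4$. Since $w_j\le c/(2fx_j)$, this term contributes at most
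\[
\frac{48c}\eps\sum_{i\ge0}2^{-i/4}(7\ln f+i+1)=O(\Lambda c).\qedhere
\]
\end{proof}

The second bound uses the clocks. Its main term carries the factor $\alpha$, which complements the factor $1-\alpha$ in Lemma~\ref{lem:late}.

\begin{lemma}[Early load, by clocks]\label{lem:clock}
If $\rho=1/(K\Lambda)$, then $\E[H]\le\alpha K\Lambda c+7\Lambda c/X$.
\end{lemma}
\begin{proof}
The rounds with $x_j>nX$ have total width at most $1.2c/(nX)$, so they contribute at most $1.2c/X$.

Take a round with $X<x_j\le nX$. If $S$ was listed before this round, then $d_j=0$. Otherwise, condition on the history up to its turn in the clock step, and let $d$ be its degree at that moment. It stays unlisted in this turn with probability $\exp(-h)$. By \eqref{eq:phi},
\[
\E[w_jd_j]\le w_jd\exp(-h)\le\frac c\rho\,h\exp(-h)+4\Lambda w_j\le\frac c\rho\big(1-\exp(-h)\big)+4\Lambda w_j .
\]
Here $1-\exp(-h)$ is the conditional probability that $S$ is listed in this turn. These events are disjoint for different rounds, and their total probability is at most $\alpha$. Hence $\E[H]\le\alpha c/\rho+1.2(4\Lambda+1)c/X$, and $1.2(4\Lambda+1)\le7\Lambda$.
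\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy and running time were established above. If $\rho=0$, then Lemmas~\ref{lem:late} and~\ref{lem:greedy} give $\E[J_S]\le\big((1+O(1/f))\ln\Delta+O(\Lambda)\big)c(S)$ for every $S$. By \eqref{eq:dual} and Lemma~\ref{lem:cost},
\begin{equation}\label{eq:r0}
\E[\cost]/\LP\le(1+O(1/f))\ln\Delta+O(\Lambda).
\end{equation}
If $\rho=1/(K\Lambda)$, then Lemmas~\ref{lem:late} and~\ref{lem:clock} give
\[
\frac{\E[J_S]}{c(S)}\le\Big(1+\frac3f\Big)\Big(\alpha K\Lambda+\frac{7\Lambda}X\Big)+(1-\alpha)K\Lambda\le\Big(1+\frac4f\Big)K\Lambda ,
\]
and in the same way
\begin{equation}\label{eq:r1}
\E[\cost]/\LP\le\Big(1+\frac4f\Big)\Big[\Big(1+\frac8f\Big)K\Lambda+q\Big(f+\frac4\eps\Big)\Big]=f+O(\Lambda).
\end{equation}

It remains to average over $Z$. Let $M=\min\{f,\ln\Delta\}$. If $\rho=0$, then $\Delta\le\exp(f)(1+|Z|)$, so $\ln\Delta\le M+|Z|$. If $\rho>0$, then $\exp(f)\le\Delta(1+|Z|)$, so $f\le M+|Z|$. Since $M/f\le1$, in either case \eqref{eq:r0} or \eqref{eq:r1} bounds the conditional ratio by $M+O(\Lambda+|Z|)$. Finally, $\E|Z|=4/\eps=O(\Lambda)$.
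\end{proof}

\subsection{A High-Probability Guarantee}

Theorem~\ref{thm:main} bounds the expected cost, while~\cite{GKK} proves a tail bound for unit costs. The coarse sweeps alone extend that tail bound to arbitrary costs.

\begin{theorem}\label{thm:whp}
For $\eps\in(0,1]$ and $\beta\in(0,1)$, there is an $\eps$-differentially private algorithm for weighted set cover whose cost, for nonempty $R$, is $O(\ln\Delta+\ln(2m/\beta)/\eps)\cdot\LP$ with probability at least $1-\beta$. It runs in time polynomial in $m$, $|R|$, $\log n$ and $\log(1/\beta)$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:sc} with $f=\lceil4m/\beta\rceil$, with $\rho=0$, and without the fine sweeps. The proof of Theorem~\ref{thm:priv} still applies, and each set takes part in $O(\log(nf))$ sweeps.

Consider one sweep and an active set $S$, with the notation of Lemma~\ref{lem:progress} and its proof. We claim that
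\begin{equation}\label{eq:whp}
d\ge210D_1(x)\quad\Longrightarrow\quad\Pr[d'>2d/3]\le2/(f^3x).
\end{equation}
Put $\mu=pd\ge210\theta$. Let $N_A$ count the $e\in A$ with $u_e\le p$, and let $N_C$ count those among them that the sweep covers. As before, $N_C\ge N_A-\theta$. A Chernoff bound gives $\Pr[N_A\le0.9\mu]\le\exp(-\mu/200)$.

Now condition on an outcome $\sigma$ with $d'>2d/3$. It covers a fixed set of fewer than $d/3$ elements of $A$. By Lemma~\ref{lem:one}(i) and (iii), the probability that $u_e\le p$, given $\sigma$ and all other labels, is at most $2p/(1-p(e))\le2.1p$. So $N_C$ is stochastically dominated by a binomial variable of mean at most $0.7\mu$, and $\Pr[N_C\ge0.8\mu\mid\sigma]\le\exp(-\mu/210)$. Since $N_A>0.9\mu$ forces $N_C\ge0.8\mu$, the probability in \eqref{eq:whp} is at most $2\exp(-\theta)\le2/(f^3x)$, as claimed.

Take a union bound over all sets and sweeps, using \eqref{eq:whp} and Lemma~\ref{lem:mistake}. For each set the values $1/x$ sum to less than $4$. So, except with probability $12m/f^3\le\beta$, both of the following hold:
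\begin{itemize}
\item no sweep lists a set whose degree is at most its quota;
\item every sweep satisfies $d'\le2d/3+210D_1(x)$ for every set of quota $x>1$.
\end{itemize}
The first statement gives $\cost\le\sum_ey_e$. Since $\frac23\sqrt2<1$ and $D_1(x)/x$ is decreasing, unrolling the second gives $d'=O(D_1(x))$ after every such sweep. The quotas $x>1$ of $S$ at the sweeps form a geometric progression with ratio $\sqrt2$. Summing over them,
\[
J_S\le O(c(S))\sum_x\Big(\min\Big\{\frac\Delta x,1\Big\}+\frac{\ln(f^3x)}{\eps\sqrt x}\Big)=O(\ln\Delta+\Lambda)\,c(S).
\]
Inequality \eqref{eq:dual} completes the proof.
\end{proof}

\subsection{Lower Bounds}\label{sec:lb}

The first term of Theorem~\ref{thm:main} is forced by computation. For every fixed $f\ge3$ and $\gamma>0$, it is NP-hard to approximate vertex cover in $f$-uniform hypergraphs within $f-1-\gamma$~\cite{DGKR}. Taking $\eps=1$ and $f$ large shows that the coefficient of $\min\{f,\ln\Delta\}$ cannot be replaced by a constant below one, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For unrestricted $f$, the factor $(1-\gamma)\ln n$ is NP-hard as well~\cite{DS}.

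The second term is forced by privacy. Gupta et al.~\cite{GLM} prove an $\Omega(\ln m/\eps)$ bound when $\eps$ is not too small in terms of $m$, and an $\Omega(1/\eps)$ bound for graphs. For completeness, we record a version of their random-star argument that covers all $f$ and $\eps$.

\begin{theorem}
For every $f\ge2$ and $\eps\in(0,1]$, there is a unit-cost set system, with each element in $f$ sets, on which every $\eps$-differentially private algorithm has expected ratio at least $\ln f/(14\eps)$ for some input.
\end{theorem}
\begin{proof}
Let $k=\lfloor\ln f/(2\eps)\rfloor$. If $k=0$ the claimed bound is below one, so assume $k\ge1$. Take a prime $r\ge\max\{f,k\}$. The elements are the affine functions $\ell:\mathbb F_r\to\mathbb F_r$, and the sets are $\{\ell:\ell(i)=y\}$ for $0\le i<f$ and $y\in\mathbb F_r$. Each set has $r$ elements, each element lies in $f$ sets, and two elements share at most one set.

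Choose uniformly a set $S$, then a $k$-subset $R$ of $S$, and then an element $\ell\in R$. Thus $\OPT=1$. Given $\ell$, the set $S$ is uniform among the $f$ sets containing it. So the output on the empty input assigns $\ell$ to $S$ with probability $1/f$. Applying the definition of privacy $k$ times, the output on $R$ does so with probability at most $\exp(\eps k)/f\le1/\sqrt2$.

The elements of $R$ that are not assigned to $S$ go to distinct sets. The expected cost is therefore at least $(1-1/\sqrt2)k$, and $k\ge\ln f/(4\eps)$ gives the bound.
\end{proof}

\end{document}
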